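\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Accelerated Stochastic Gradient Method under Markovian Noise: A Sharp Threshold and Nearly Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Sharp Threshold for Accelerated SGD under Markovian Noise}
\institute{}
\maketitle

\begin{abstract}
We minimize an $L$-smooth, $\mu$-strongly convex function using gradients driven by a Markov chain with mixing time $\tau$. The squared gradient error is at most $\sigma^2+\delta^2\norm{x-x^*}^2$. Solodkin et al.\ solve this problem in $\tilde\cO\big((\sqrt{L/\mu}+\tau\delta^2/\mu^2)\log\frac1\epsilon+\frac{\tau\sigma^2}{\mu^2\epsilon}\big)$ oracle calls. We show that this bound misses a threshold at $\delta=\mu$. For every $\delta<\mu$, a Nesterov method reaches accuracy of order $\sigma^2/(\mu^2-\delta^2)$ at an accelerated rate that does not depend on $\tau$. Neither the threshold nor the order of this accuracy can be improved. For $\sigma=0$ and $\delta<\mu$, the minimax complexity is
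$\Theta\big(\min\big\{\frac{\sqrt{L/\mu}}{1-\delta/\mu},\sqrt{L/\mu}+\tau\big\}\log\frac1\epsilon\big)$.
For arbitrary $\sigma$, $\delta$ and $\tau$, we determine the minimax complexity up to a squared doubly logarithmic factor. The lower bounds hold for all randomized methods. We also apply the method to consensus over Markov-varying networks.
\end{abstract}

\section{Introduction}
In many stochastic optimization problems, consecutive samples are dependent. This happens in reinforcement learning, in methods built on Markov chain simulation, and in networks whose links fail and recover. The usual remedy is to average gradients until the chain has mixed, which brings the mixing time into the complexity. We ask when this cost must be paid and how large it is. We consider noise whose size is controlled by the distance to the solution. Throughout, $\kappa=L/\mu$ and $\rho=\delta/\mu$.

\medskip\noindent\textbf{Related work.}
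First-order methods with Markovian samples were analyzed in \cite{duchi,nagaraj,dorfman,even}, among others. Beznosikov et al.\ \cite{beznosikov} combined Nesterov acceleration \cite{nesterov} with the randomized batches of \cite{dorfman}, for squared noise at most $\sigma^2+\delta^2\norm{\nabla f(x)}^2$. They also proved lower bounds in that model, including $\Omega(\tau\sigma^2/(\mu^2\epsilon))$. A version for consensus appears in \cite{metelev}. The closest work, and the one we improve, is that of Solodkin et al.\ \cite{solodkin}. Under the assumptions of Section~\ref{sec:problem}, their Theorem~1 and its corollary give
\begin{equation}\label{eq:old}
\tilde\cO\Big((\sqrt\kappa+\tau\rho^2)\log\frac1\epsilon+\frac{\tau\sigma^2}{\mu^2\epsilon}\Big)
\end{equation}
oracle calls. They give no lower bound. Later papers treat gradient-free oracles \cite{prokhorov} and high-probability bounds without acceleration \cite{sarkar}.

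For independent samples, accelerated methods with state-dependent noise are studied in \cite{aybat,ilandarideva,lobanov}. The last of these also gives lower bounds for noise whose moments scale with the objective gap. For Markovian samples, Even \cite{even} obtains a non-accelerated linear term free of $\tau$ when every sample function is smooth and strongly convex.

Work on adversarial errors is also relevant. Gradient descent tolerates relative errors of any level below one \cite{polyak}, which gives a non-accelerated rate when $\sigma=0$ and $\delta<\mu$. Accelerated methods tolerate bounded absolute errors, which corresponds to $\delta=0$; see \cite{gaucher} and the references there. For relative errors, the accelerated guarantees in \cite{vasin,gaucher} need an error level that decreases with $\kappa$.

\medskip\noindent\textbf{Our contributions.}
Let $R^2$ bound the initial error, and let $N^*(\epsilon)$ be the minimax number of oracle calls (see Section~\ref{sec:problem}). For $\delta<\mu$ put
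\[
K=\min\Big\{\frac{\sqrt\kappa}{1-\rho^2},\ \sqrt\kappa+\tau\Big\},\qquad
r_*^2=\min\Big\{R^2,\ \frac{\sigma^2}{\mu^2-\delta^2}\Big\}.
\]
For $\delta\ge\mu$ put $K=\sqrt\kappa+\tau$ and $r_*=R$. Define $S(\epsilon)=0$ for $\epsilon\ge r_*^2$, and
\[
S(\epsilon)=\tau\Big(\rho^2\ln\frac{r_*^2}{\epsilon}+\frac{\sigma^2}{\mu^2\epsilon}\Big)\quad\text{for }\epsilon<r_*^2 .
\]
Under exactly the assumptions of \cite{solodkin}, we prove
\begin{equation}\label{eq:main}
K\ln\frac{R^2}{\epsilon}+S(8\epsilon)\ \lesssim\ N^*(\epsilon)\ \lesssim\ K\ln\frac{R^2}{\epsilon}+\Lambda\,S(\epsilon/64),
\end{equation}
where $\Lambda=\big(\ln\ln(16+\min\{\kappa,\rho^2+\sigma^2/(\mu^2\epsilon)\})\big)^2$. The lower bound requires $\kappa\ge16$ and $\epsilon\le c_0R^2$, with an absolute constant $c_0>0$. There are three main consequences.
\begin{enumerate}
\item If $\delta<\mu$ and $\epsilon\ge64r_*^2$, then $\cO\big(\frac{\sqrt\kappa}{1-\rho}\ln\frac{R^2}\epsilon\big)$ calls suffice for every $\tau$. For example, if $\delta=0.99\mu$ and $\sigma=0$, the factor $\sqrt\kappa+\tau$ in \eqref{eq:old} becomes $\sqrt\kappa$.
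\item In this regime the two bounds match up to absolute constants, uniformly as $\delta\uparrow\mu$. The correct growth is $\sqrt\kappa/(1-\rho)$. It is faster than $\sqrt{L/(\mu-\delta)}$, the rate that a mere loss of curvature would suggest.
\item In all other regimes, the logarithms hidden in \eqref{eq:old} are removed or reduced to $\Lambda$, and no method can gain more than this last factor. We do not know whether $\Lambda$ is necessary.
\end{enumerate}

\subsection{Technical Preliminaries}
Let $(Z_i)_{i\ge0}$ be a Markov chain with kernel $\Q$ on a Polish space $\mathsf Z$. Vector norms are Euclidean, $B(c,r)$ is a closed ball, and $\norm{\cdot}_{\mathrm{TV}}$ is the total variation norm, which is at most $2$ for a difference of probability measures. The symbols $\lesssim$ and $\cO$ hide absolute constants unless we say otherwise. We often use
\begin{equation}\label{eq:young}
2\ip ab\le c\norm a^2+c^{-1}\norm b^2,\qquad c>0 .
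\end{equation}

\section{Problem and Assumptions}\label{sec:problem}
We consider
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\big[f(x):=\E_{Z\sim\pi}F(x,Z)\big]
\end{equation}
and denote the minimizer by $x^*$. The four assumptions are those of \cite{solodkin}.

\begin{assumption}\label{a1}
The function $f$ is differentiable, and $\norm{\nabla f(x)-\nabla f(y)}\le L\norm{x-y}$ for all $x,y$.
\end{assumption}
\begin{assumption}\label{a2}
For some $\mu>0$ and all $x,y$, we have $f(x)\ge f(y)+\ip{\nabla f(y)}{x-y}+\frac\mu2\norm{x-y}^2$.
\end{assumption}
\begin{assumption}\label{a3}
The chain is stationary with invariant law $\pi$. For an integer $\tau\ge1$ and all $k\ge0$,
\[
\sup_{z,z'}\tfrac12\norm{\Q^k(z,\cdot)-\Q^k(z',\cdot)}_{\mathrm{TV}}\le4^{-\lfloor k/\tau\rfloor}.
\]
\end{assumption}
\begin{assumption}\label{a4}
For all $x$ and $z$, we have $\E_\pi\nabla F(x,Z)=\nabla f(x)$ and
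\[
\norm{\nabla F(x,z)-\nabla f(x)}^2\le\nu(x)^2:=\sigma^2+\delta^2\norm{x-x^*}^2 .
\]
\end{assumption}

We measure the error by $\cE(x)=\frac2\mu(f(x)-f(x^*))\ge\norm{x-x^*}^2$. The criterion $\norm{x-x^*}^2+\frac{18}\mu(f(x)-f(x^*))$ of \cite{solodkin} lies between $9\cE(x)$ and $10\cE(x)$.

At its $t$-th call, a \emph{method} chooses a point $x$, using its random seed and the earlier answers, and receives $F(x,Z_t)$ and $\nabla F(x,Z_t)$. It may know $L,\mu,\tau,\sigma,\delta,R$ and $\epsilon$. Call a problem \emph{admissible} if it satisfies Assumptions~\ref{a1}--\ref{a4} and $\cE(x^0)\le R^2$. Then $N^*(\epsilon)$ is the least $N$ such that, in every dimension, some method making at most $N$ calls returns $\hat x$ with $\E\norm{\hat x-x^*}^2\le\epsilon$ on every admissible problem.

\section{Main results}
Algorithm~\ref{alg} is Nesterov's method with one of three gradient estimators. Let $T^k$ be the number of calls made before iteration $k$. Put $g^k_0=\nabla F(x_g^k,Z_{T^k+1})$ and
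\[
g^k_j=\frac1{2^{j-1}\tau}\sum_{2^{j-1}\tau<i\le2^j\tau}\nabla F(x^k_g,Z_{T^k+i}),\qquad j\ge1 .
\]
For an integer depth $J\ge1$, the estimators are as follows.
\begin{itemize}
\item[(I)] Take $g^k=g_0^k$. This uses one call.
\item[(II)] Take $g^k=g_J^k$. This uses $2^J\tau$ calls.
\item[(III)] Independently draw a level $j\in\{1,\dots,J\}$ with probability $p_j=2^{-j}/(\tau J)$, and level $0$ with the remaining probability. At level $0$ take $g^k=g_0^k$. At level $j\ge1$ take $g^k=g_0^k+p_j^{-1}(g^k_j-g^k_{j-1})$. The expected number of calls is at most $1+\sum_jp_j2^j\tau=2$.
\end{itemize}

\begin{algorithm}[h]
\caption{\texttt{Nesterov method with Markovian gradients}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $\beta\in(0,\kappa^{-1/2}]$, number of iterations $n$, estimator, depth $J$
\State \textbf{Initialization:} $\theta=1-\beta$, $\gamma=\beta^2/(4\mu)$, $x^{-1}=x^0$
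\For{$k=0,\dots,n-1$}
\State $x_g^k=x^k+\theta(x^k-x^{k-1})$
\State Compute $g^k$ by (I), (II) or (III)
\State $x^{k+1}=x_g^k-\gamma g^k$
\EndFor
\end{algorithmic}
\end{algorithm}

Estimator (III) is a variant of the multilevel estimator of \cite{dorfman,beznosikov,solodkin}. We discard the first half of each batch, so the bias decays doubly exponentially in $J$. We also skip all batch sizes between $1$ and $\tau$.

Let $\E_k$ denote expectation given $x^0$, the states $Z_0,\dots,Z_{T^k}$ and the levels used before iteration $k$. We begin with a standard estimate for averages.

\begin{lemma}\label{lem:window}
Let Assumptions~\ref{a3} and~\ref{a4} hold. Fix $x$ and put $\xi_i=\nabla F(x,Z_i)-\nabla f(x)$. For any initial state $Z_0=z$ and any interval $I$ of positive integers,
\[
\norm{\E_z\xi_i}\le2\cdot4^{-\lfloor i/\tau\rfloor}\nu(x),\qquad
\E_z\Big\|\frac1{|I|}\sum_{i\in I}\xi_i\Big\|^2\le\frac{6\tau}{|I|}\nu(x)^2 .
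\]
\end{lemma}
\begin{proof}
Invariance of $\pi$ gives $\norm{\Q^i(z,\cdot)-\pi}_{\mathrm{TV}}\le2\cdot4^{-\lfloor i/\tau\rfloor}$, which proves the first bound. Conditioning on $Z_i$ then gives $|\E_z\ip{\xi_i}{\xi_{i+l}}|\le2\cdot4^{-\lfloor l/\tau\rfloor}\nu(x)^2$. Hence
\[
\E_z\Big\|\sum_{i\in I}\xi_i\Big\|^2\le4|I|\nu(x)^2\sum_{l\ge0}4^{-\lfloor l/\tau\rfloor}=\tfrac{16}3|I|\tau\nu(x)^2 ,
\]
which proves the second. \qed
\end{proof}

The estimator enters the analysis only through
\[
e_k=\norm{\E_kg^k-\nabla f(x_g^k)}^2+\beta\,\E_k\norm{g^k-\E_kg^k}^2 .
\]

\begin{lemma}\label{lem:est}
Under Assumptions~\ref{a3} and~\ref{a4}, we have $e_k\le\omega\,\nu(x_g^k)^2$, where
\begin{equation}\label{eq:omega}
\omega=\begin{cases}
1&\text{for \textup{(I)}},\\
4^{1-2^J}+12\beta\,2^{-J}&\text{for \textup{(II)}},\\
4^{1-2^J}+146\beta\tau J^2&\text{for \textup{(III)}}.
\end{cases}
\end{equation}
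\end{lemma}
\begin{proof}
Write $\nu=\nu(x_g^k)$. For (I), the inequality $\beta\le1$ gives $e_k\le\E_k\norm{g^k-\nabla f(x^k_g)}^2\le\nu^2$.

The counter $T^k$ is independent of the chain, so Lemma~\ref{lem:window} applies conditionally. For all $j\ge0$ we get
\[
\E_k\norm{g_j^k-\nabla f(x_g^k)}^2\le12\cdot2^{-j}\nu^2,\qquad
\norm{\E_kg_J^k-\nabla f(x_g^k)}^2\le4^{1-2^J}\nu^2 .
\]
This settles (II). For (III), the mean telescopes to $\E_kg^k=\E_kg^k_J$. Moreover, $\E_k\norm{g^k_j-g^k_{j-1}}^2\le72\cdot2^{-j}\nu^2$. The variance is therefore at most
\[
\E_k\norm{g^k-\nabla f(x_g^k)}^2\le2\nu^2+2\sum_{j=1}^J\frac{72\cdot2^{-j}\nu^2}{p_j}\le146\tau J^2\nu^2 ,
\]
as required. \qed
\end{proof}

We now turn to the descent lemma. Absorbing the error into the strong convexity inequality would require $\delta<\mu/2$. To cover all $\delta<\mu$, we work with the shifted objective
\[
\phi(x)=f(x)-f(x^*)-\tfrac\mu2\norm{x-x^*}^2,
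\]
as in \cite{zhou}, and we merge the removed term $\mu(x-x^*)$ with the noise. The function $\phi$ is convex, $L$-smooth and nonnegative, and $\phi(x^*)=0$. Define
\begin{gather*}
v^k=x^k-x^{k-1},\qquad w^k=\beta(x^k-x^*)+\theta v^k,\\
\Psi^k=\norm{w^k}^2+\theta\norm{v^k}^2+2(1+\theta)\gamma\phi(x^k).
\end{gather*}
Potentials with two kinetic terms of this kind are used for exact gradients in \cite{shi}.

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{a1} and~\ref{a2}, for any square-integrable $g^k$,
\[
\E_k\Psi^{k+1}\le\Psi^k-\beta\big(\theta\norm{v^k}^2+2\gamma\phi(x^k)\big)+\frac{\beta^3}{4\mu^2}\big(e_k-\mu^2\norm{x_g^k-x^*}^2\big).
\]
\end{lemma}
\begin{proof}
Drop the index $k$. Put $u=x_g-x^*$ and
\[
b=g-\nabla\phi(x_g)=\mu u+g-\nabla f(x_g).
\]
The updates give $v^{k+1}=\theta v-\gamma g$, $w^{k+1}=w-\gamma g$ and $w=\beta u+\theta^2v$. Therefore
\begin{align}\label{eq:expand}
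\Psi^{k+1}={}&\norm w^2+\theta^3\norm v^2-2\gamma\ip{g}{\beta u+2\theta^2v}\notag\\
&+(1+\theta)\big(\gamma^2\norm g^2+2\gamma\phi(x^{k+1})\big).
\end{align}
By smoothness, the bound $L\gamma\le1/2$ and \eqref{eq:young},
\begin{align*}
\gamma^2\norm g^2+2\gamma\phi(x^{k+1})
&\le2\gamma\phi(x_g)+\gamma^2\big(2\ip bg-(1-L\gamma)\norm g^2\big)\\
&\le2\gamma\phi(x_g)+2\gamma^2\norm b^2 .
\end{align*}
Convexity gives $\ip{\nabla\phi(x_g)}u\ge\phi(x_g)$ and $\ip{\nabla\phi(x_g)}{\theta v}\ge\phi(x_g)-\phi(x)$. Since $\beta+2\theta=1+\theta$,
\[
\ip{\nabla\phi(x_g)}{\beta u+2\theta^2v}\ge(1+\theta)\phi(x_g)-2\theta\phi(x).
\]
Insert both estimates into \eqref{eq:expand}. The terms with $\phi(x_g)$ cancel, and we obtain
\begin{align}\label{eq:path}
\Psi^{k+1}\le{}&\Psi^k-\beta\theta(1+\theta)\norm v^2-2\beta\gamma\phi(x)\notag\\
&-2\gamma\ip b{\beta u+2\theta^2v}+4\gamma^2\norm b^2 .
\end{align}
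Let $\bar b=\E_kb$, so that $\E_k\norm b^2=\norm{\bar b}^2+\E_k\norm{g-\E_kg}^2$. By \eqref{eq:young} and $\theta^2+\beta\le1$,
\[
-4\gamma\theta^2\ip{\bar b}v+4\gamma^2\norm{\bar b}^2\le\beta\theta^2\norm v^2+\frac{4\gamma^2}\beta\norm{\bar b}^2 .
\]
Since $\gamma=\beta^2/(4\mu)$, the conditional expectation of the second line of \eqref{eq:path} is at most
\[
\beta\theta^2\norm v^2+\frac{\beta^3}{4\mu^2}\Big(\norm{\bar b}^2-2\mu\ip{\bar b}u+\beta\,\E_k\norm{g-\E_kg}^2\Big).
\]
Finally, $\norm{\bar b}^2-2\mu\ip{\bar b}u=\norm{\E_kg-\nabla f(x_g)}^2-\mu^2\norm u^2$. \qed
\end{proof}

These lemmas give one convergence bound for all three estimators.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{a1}--\ref{a4} hold, let $\omega$ be given by \eqref{eq:omega}, and suppose that $\omega\delta^2<\mu^2$. Then the iterates of Algorithm~\ref{alg} satisfy
\[
\E\,\cE(x^n)\le4\exp\Big(-\frac{(1-\omega\rho^2)\beta n}8\Big)\E\,\cE(x^0)+\frac{8\omega\sigma^2}{\mu^2-\omega\delta^2}.
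\]
Moreover, if $\delta<\mu$, then estimator \textup{(I)} with $\beta=\kappa^{-1/2}$ satisfies, for every sequence of states,
\begin{equation}\label{eq:robust}
\cE(x^n)\le4\exp\Big(-\frac{(1-\rho^2)n}{8\sqrt\kappa}\Big)\cE(x^0)+\frac{8\sigma^2}{\mu^2-\delta^2}.
\end{equation}
\end{theorem}
\begin{proof}
Put $a=1-\omega\rho^2\in(0,1]$ and $u^k=x_g^k-x^*$. Lemmas~\ref{lem:est} and~\ref{lem:descent} give
\[
\E_k\Psi^{k+1}\le\Psi^k-\beta\Big(\theta\norm{v^k}^2+2\gamma\phi(x^k)+\frac{a\beta^2}4\norm{u^k}^2\Big)+\frac{\beta^3\omega\sigma^2}{4\mu^2}.
\]
From $w^k=\beta u^k+\theta^2v^k$ we get $\Psi^k\le2\beta^2\norm{u^k}^2+3\theta\norm{v^k}^2+4\gamma\phi(x^k)$. The expression in large parentheses is thus at least $a\Psi^k/8$. Unrolling the recursion yields
\[
\E\Psi^n\le e^{-a\beta n/8}\,\E\Psi^0+\frac{2\beta^2\omega\sigma^2}{a\mu^2}.
\]
Next, $\cE(x)=\norm{x-x^*}^2+\frac2\mu\phi(x)$ and $\beta^2\norm{x^n-x^*}^2\le2\norm{w^n}^2+2\theta\norm{v^n}^2$. Hence $\Psi^n\ge\beta^2\cE(x^n)/4$. Since $v^0=0$, we also have $\Psi^0\le\beta^2\cE(x^0)$. The first claim follows.

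For \eqref{eq:robust}, fix the sequence of states and apply Lemma~\ref{lem:descent} to the deterministic vectors $g^k$. Assumption~\ref{a4} gives $e_k\le\nu(x_g^k)^2$, and the same argument applies with $\omega=1$. \qed
\end{proof}

The method in \eqref{eq:robust} needs only $L$ and $\mu$. To reach an arbitrary accuracy, we restart Algorithm~\ref{alg} in the manner of \cite{ghadimi,aybat} and choose the estimator separately for each stage.

\begin{corollary}[Step tuning for Theorem~\ref{th:upper}]\label{cor:upper}
Let $\epsilon\le R^2/2$. On every admissible problem, a restarted version of Algorithm~\ref{alg} returns $\hat x$ with $\E\,\cE(\hat x)\le\epsilon$. It always makes at most
\[
\cO\Big(K\ln\frac{R^2}\epsilon+\Lambda\,S(\epsilon/64)\Big)\quad\text{oracle calls.}
\]
\end{corollary}
\begin{proof}
For $r>0$, we build a stage that maps a point $x$ to a point $x'$ with
\begin{equation}\label{eq:stage}
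\E\,\cE(x')\le\tfrac14\E\,\cE(x)+\tfrac12r^2 .
\end{equation}
Put $t=1+\rho^2+\sigma^2/(\mu^2r^2)$. If $\omega\le1/(32t)$ and $n=\lceil56/\beta\rceil$, Theorem~\ref{th:upper} gives
\begin{equation}\label{eq:eighth}
\E\,\cE(x^n)\le\tfrac18\E\,\cE(x)+\tfrac12r^2 .
\end{equation}

\emph{Case $t>\kappa$.} Use (II) with $\beta=t^{-1/2}$ and the least $J$ such that $2^J\ge768\sqrt t$. Each term of $\omega$ is at most $1/(64t)$. The stage costs $\cO(\tau t)$ calls.

\emph{Case $t\le\kappa$.} Use (III) with the least $J$ such that $4^{1-2^J}\le1/(64t)$, and with
\[
\beta=\min\big\{\kappa^{-1/2},\ (64\cdot146\,t\tau J^2)^{-1}\big\}.
\]
Draw the $n$ levels in advance. If they require more than $16n$ calls, make no calls and return $x'=x$. Otherwise return $x'=x^n$. The first event is independent of $x$, and by Markov's inequality it has probability at most $1/8$. The second event contributes at most the right-hand side of \eqref{eq:eighth}, because $\cE\ge0$. So \eqref{eq:stage} holds. The cost is $\cO(\sqrt\kappa+\tau tJ^2)$, where $J\lesssim\ln\ln(16+t)$.

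Call the stage \emph{early} if $\delta<\mu$ and $r^2\ge16\sigma^2/(\mu^2-\delta^2)$, and \emph{late} otherwise. In an early stage $t\le2$, so the construction above costs $\cO(\sqrt\kappa+\tau)$. By \eqref{eq:robust}, estimator (I) also achieves \eqref{eq:stage} there, at cost $\cO(\sqrt\kappa/(1-\rho^2))$. We take the cheaper option, which costs $\cO(K)$.

Now run the stages with $r_i^2=2^{-i}R^2$ for $i=1,\dots,\lceil\log_2(R^2/\epsilon)\rceil$. By \eqref{eq:stage} and induction, the expected error after stage $i$ is at most $r_i^2$. The final error is therefore at most $\epsilon$.

It remains to count the calls in late stages. Each such stage has $\epsilon/2<r_i^2<16r_*^2$. So late stages exist only if $\epsilon<32r_*^2$, and there are at most $\log_2(64r_*^2/\epsilon)$ of them. In a late stage $t-1\ge1/16$, and hence $t\le17(t-1)$. Whenever (III) is used, $J^2\lesssim\Lambda$. A late stage thus costs
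\[
\cO\Big(\sqrt\kappa+\Lambda\tau\Big(\rho^2+\frac{\sigma^2}{\mu^2r_i^2}\Big)\Big).
\]
Summing, with $\sqrt\kappa\le K$ and $\sum_ir_i^{-2}\le4/\epsilon$, completes the proof. \qed
\end{proof}

The factor $\Lambda$ is paid only in late stages with $t\le\kappa$. It is therefore absent if $\delta^2\ge L\mu$. For $\sigma>0$, it is also absent from the leading term as $\epsilon\to0$.

\section{Lower bounds}
Throughout this section $x^0=0$, $\kappa\ge16$ and $\epsilon\le c_0R^2$, where $c_0$ is a sufficiently small absolute constant. We put $N=N^*(\epsilon)$ and fix, in each dimension, a method that attains accuracy $\epsilon$ with $N$ calls. Its mean squared error is at most $\epsilon$ also when the admissible problem is drawn at random.

All our examples use the following standard \emph{lazy chain} on a finite set. It starts from the uniform law. At each step it redraws its state uniformly with probability $p=1-4^{-1/\tau}\le2/\tau$, and otherwise stays in place. Assumption~\ref{a3} holds because $(1-p)^k=4^{-k/\tau}$. Let $D_t$ be the number of draws at times $1,\dots,t$, counting $Z_1$ as a draw. Then $\E D_N\le1+pN$.

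\subsection{The cost of averaging}
Part (i) of the next lemma shows that the threshold and the order of the noise term in \eqref{eq:robust} are sharp. Part (ii) is the usual mean estimation bound (compare \cite{beznosikov}), in the range of parameters that we need.

\begin{lemma}\label{lem:simple}
\textup{(i)} We have $\epsilon\ge\frac12\,4^{-N/\tau}r_*^2$.

\noindent\textup{(ii)} If $\sigma^2\ge4\mu^2\epsilon$, then $N\ge\tau\sigma^2/(32\mu^2\epsilon)$.
\end{lemma}
\begin{proof}
(i) Let $d=1$ and $f(x)=\frac\mu2(x-x^*)^2$, where $x^*=\pm r_*$ with a uniform random sign. Put $c=\mu\max\{1-\rho^2,0\}$. Use two states, with $F(x,-)=\frac c2x^2$ and $F(x,+)=2f(x)-\frac c2x^2$. In both states the gradient error has magnitude
\[
|cx-\mu(x-x^*)|\le(\mu-c)|x-x^*|+cr_* .
\]
If $\rho\ge1$, this is at most $\delta|x-x^*|$. If $\rho<1$, it is at most $\rho\delta|x-x^*|+\sqrt{1-\rho^2}\,\sigma$, which is at most $\nu(x)$ by the Cauchy--Schwarz inequality. So the problem is admissible. With probability at least $\frac12\,4^{-N/\tau}$, all $N$ calls see the state $-$. On this event the output is independent of $x^*$, and its mean squared error is at least $r_*^2$.

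(ii) Let $d=1+\lfloor\sigma^2/(4\mu^2\epsilon)\rfloor\ge2$, and let $x^*$ be uniform on $\{\pm\sqrt{4\epsilon/d}\}^d$. For $z\in\{1,\dots,d\}$ put $F(x,z)=\frac\mu2\norm x^2-\mu d\,x_z^*x_z$. The mean of these functions has minimizer $x^*$, and $\cE(0)=4\epsilon\le R^2$. The squared gradient error is $4\mu^2\epsilon(d-1)\le\sigma^2$. The answers depend on at most $D_N$ coordinates of $x^*$, so $\epsilon\ge4\epsilon(1-(1+pN)/d)$. Hence $pN\ge3d/4-1\ge d/4$, which gives the claim. \qed
\end{proof}

The term $\tau\rho^2\ln(R^2/\epsilon)$ needs a different argument, because for $\sigma=0$ the noise must vanish at the solution. We nest mean estimation problems, so that each becomes visible only after the previous one has been solved.

\begin{lemma}\label{lem:nested}
There is an absolute constant $\rho_0$ such that $N\gtrsim\tau\rho^2\ln(R^2/\epsilon)$ whenever $\rho\ge\rho_0$.
\end{lemma}
\begin{proof}
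\emph{Construction.} Fix a smooth radial function $\chi:\R^d\to[0,1]$ that equals $1$ on $B(0,1/2)$ and vanishes outside $B(0,1)$. We use the same radial profile in every dimension. Then $\norm{\nabla\chi}$ and the operator norm of $\nabla^2\chi$ are bounded by an absolute constant $C_0\ge1$. Put $\lambda=1/(6C_0)$ and $\rho_0=448C_0$. Let $M\ge4$ be the largest even integer with $224C_0\sqrt M\le\rho$.

Split the $d$ coordinates into $M$ equal blocks, and let $P_z$ be the projection onto block $z$. Put $r_1=R/4$ and $r_{j+1}=\lambda r_j/16$. For $j=1,\dots,n$, draw independent vectors $a_j$ uniformly from $\{\pm r_j/\sqrt d\}^d$. Set $c_0=0$, $c_j=a_1+\dots+a_j$, and
\[
\chi_j(x)=\chi\big(\lambda(x-c_{j-1})/r_j\big),\qquad\zeta_j(x)=\chi\big(4(x-c_j)/r_j\big).
\]
These cutoffs are nested. The function $\chi_j$ equals $1$ near $B(c_j,r_j/4)$, which contains the support of $\zeta_j$. The function $\zeta_j$ equals $1$ on $B(c_j,r_j/8)$. The ball $B(c_j,r_j/16)$ contains $c_n$ and the supports of all $\chi_i,\zeta_i$ with $i>j$. For $z\in\{1,\dots,M\}$ define
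\begin{equation}\label{eq:nested}
F(x,z)=\mu\norm x^2-2\mu\sum_{j=1}^n\big\langle\zeta_j(x)a_j+(\chi_j(x)-\zeta_j(x))MP_za_j,\ x-c_{j-1}\big\rangle .
\end{equation}

\emph{Admissibility.} Averaging over $z$ gives
\[
f(x)=\mu\norm x^2-2\mu\sum_{j=1}^n\chi_j(x)\ip{a_j}{x-c_{j-1}}.
\]
The Hessians of the summands have disjoint supports, and each has norm at most $3C_0\lambda=1/2$. Thus $\mu I\preceq\nabla^2f\preceq3\mu I$. All $\chi_j$ equal $1$ near $c_n$, so $x^*=c_n$ and $\cE(0)\le3\norm{c_n}^2\le R^2$.

The noise is the gradient of
\[
-2\mu\sum_{j=1}^n(\chi_j(x)-\zeta_j(x))\ip{MP_za_j-a_j}{x-c_{j-1}} .
\]
These summands also have disjoint supports. On the support of the $j$-th one we have $\norm{x-c_j}\ge r_j/8$, and hence $\norm{x-x^*}\ge r_j/16$. Furthermore,
\[
\norm{MP_za_j-a_j}\le\sqrt M r_j,\qquad
\big(\norm{\nabla\chi_j(x)}+\norm{\nabla\zeta_j(x)}\big)\norm{x-c_{j-1}}\le6C_0 .
\]
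So the noise has norm at most $14C_0\mu\sqrt Mr_j\le224C_0\mu\sqrt M\norm{x-x^*}\le\delta\norm{x-x^*}$.

\emph{Progress of the method.} Suppose that $1+pN\le nM/4$. Then $D_N\le nM/2$ with probability at least $1/2$. Fix such a realization of the chain, and fix the seed of the method. Let epoch $j\le n$ consist of the times $t$ with $(j-1)M/2<D_t\le jM/2$. At most $M/2$ states occur in each epoch.

Consider a simulated run, in which calls in epoch $j$ are answered using \eqref{eq:nested} with $\zeta_j$ replaced by $0$ and all summands after the $j$-th removed. This function depends only on $a_1,\dots,a_{j-1}$ and $P_za_j$. It equals $F(\cdot,z)$ outside $B(c_j,r_j/4)$. Treat the output as one more query in the last epoch.

A simulated query $x$ in epoch $j$ is determined by $a_1,\dots,a_{j-1}$ and at most half of the coordinates of $a_j$. Condition on these. Each remaining coordinate of $x-c_j$ has magnitude at least $r_j/\sqrt d$ with probability at least $1/2$, independently of the others. By Hoeffding's inequality, this holds for more than $d/16$ coordinates, except with probability $e^{-d/8}$. In that case $\norm{x-c_j}>r_j/4$.

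For large $d$, a union bound shows that this happens for all $N+1$ queries with probability at least $1/2$. The simulated and true runs then coincide, and $\norm{\hat x-x^*}\ge r_n/8$. Consequently $\epsilon\ge r_n^2/256$.

Now let $n$ be the largest integer with $r_n^2>256\epsilon$. For small $c_0$ we have $n\ge2$ and $n\gtrsim\ln(R^2/\epsilon)$. Our supposition must fail for this $n$, so $pN>nM/4-1\ge nM/8$. Since $M\gtrsim\rho^2$, the lemma follows. \qed
\end{proof}

\subsection{The cost of acceleration}
We hide a chain of coordinates by a random rotation, following Woodworth and Srebro \cite{woodworth}. To allow unbounded queries, we scale all thresholds by $s(x)=\sqrt{1+\norm x^2}$. Note that $\norm{\nabla s}\le1$ and $\norm{\nabla^2s}\le1/s$. Let $V=(v_1,\dots,v_n)$ be a uniformly random $d\times n$ matrix with orthonormal columns, and write $y=V^\top x$.

\begin{lemma}\label{lem:hide}
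Let $\alpha>0$, $k_0\ge0$ and $n>k_0+N$. Let $H(y,s)$ be continuously differentiable. Suppose that for each $k>k_0$,
\begin{equation}\label{eq:chain}
H(y,s)=H(y_1,\dots,y_k,0,\dots,0,s)\quad\text{if }|y_i|<\alpha s\text{ for all }i\ge k .
\end{equation}
Let the method receive exact values and gradients of $x\mapsto H(V^\top x,s(x))$. If $d$ is large enough, then with probability at least $1/2$ its output satisfies $|\ip{v_i}{\hat x}|<\alpha s(\hat x)$ for all $i>k_0+N$.
\end{lemma}
\begin{proof}
In a simulated run, answer call $t$ using the right-hand side of \eqref{eq:chain} with $k=k_0+t$. Treat the output as query $N+1$. Query $x_t$ then depends only on the seed and $v_1,\dots,v_{k_0+t-1}$. Given these, each $v_i$ with $i\ge k_0+t$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. By Chebyshev's inequality, $|\ip{v_i}{x_t}|\ge\alpha s(x_t)$ has probability at most $1/(\alpha^2(d-n))$.

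If $d\ge n+2n(N+1)/\alpha^2$, then with probability at least $1/2$ none of these events occurs. The simulated and true functions then agree near each query, so the two runs coincide. \qed
\end{proof}

Both applications use a vector $y^*\in\R^n$ that is a positive multiple of $(q,q^2,\dots,q^n)$, with $0<q<1$. We first choose $n$ large, then $\alpha$ small, and then $d$ large. In Lemmas~\ref{lem:free} and~\ref{lem:critical}, the constants in $\cO(\cdot)$ may depend on everything except $\alpha$, $d$, $V$ and $x$.

Put $k=k_0+N$. If $q^{2(n-k)}\le1/2$, then $\sum_{i>k}(y_i^*)^2\ge\frac12q^{2k}\norm{y^*}^2$. On the event of Lemma~\ref{lem:hide}, it follows that
\[
\norm{\hat x-Vy^*}\ge2^{-1/2}q^k\norm{y^*}-\alpha\sqrt n\,\big(1+\norm{y^*}+\norm{\hat x-Vy^*}\big).
\]
For small $\alpha$ this gives
\begin{equation}\label{eq:tail}
\norm{\hat x-Vy^*}\ge\tfrac23q^{k_0+N}\norm{y^*}.
\end{equation}
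Finally, set $m=\lfloor\sqrt\kappa/4\rfloor$. Then $m\ge\sqrt\kappa/8$ and $3+8m^2\le\kappa$.

The first application is the classical noise-free bound \cite{nesterov,woodworth}. We include a proof because we need it for randomized methods, on all of $\R^d$, under the initial condition $\cE(0)\le R^2$.

\begin{lemma}\label{lem:free}
We have $\epsilon\ge\frac{R^2}{72}e^{-2N/m}$.
\end{lemma}
\begin{proof}
Let $q\in(0,1)$ solve $m^2(1-q)^2=q$. Then $\ln(1/q)\le q^{-1/2}-q^{1/2}=1/m$. Normalize $y^*$ by $\norm{y^*}=R/3$. Put $\ell_i=y_i-y_{i+1}$ for $i<n$, and $\ell_n=\sqrt{1-q}\,y_n$. Note that $\sum_i\ell_i^2\le4\norm y^2$. Use the exact oracle for
\[
f_\alpha(x)=\mu\norm x^2+\mu m^2\sum_{i=1}^n\big(|\ell_i|-2\alpha s(x)\big)_+^2-cy_1 .
\]
By the choice of $q$, the derivatives of $f_0$ along $v_2,\dots,v_n$ vanish at $Vy^*$. Choose $c$ so that the derivative along $v_1$ vanishes too. Then $Vy^*$ minimizes $f_0$, and for large $n$,
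\[
f_0(0)-f_0(Vy^*)\le\mu(1+q)\norm{y^*}^2+\mu m^2(y_n^*)^2\le\mu R^2/3 .
\]
The gradient of $f_\alpha$ is locally Lipschitz. Almost everywhere, its Hessian is
\[
2\mu I+2\mu m^2\sum_{i:\,|\ell_i|>2\alpha s}\nabla\ell_i\nabla\ell_i^\top+\cO(\alpha).
\]
For small $\alpha$, this lies between $\mu I$ and $(3+8m^2)\mu I\preceq LI$. Also, $f_\alpha-f_0=\cO(\alpha s^2)$ and $\nabla f_\alpha-\nabla f_0=\cO(\alpha s)$. So the minimizer of $f_\alpha$ is $Vy^*+\cO(\alpha)$, and $\cE(0)\le2R^2/3+\cO(\alpha)\le R^2$.

Condition \eqref{eq:chain} holds with $k_0=0$, because all summands with $i\ge k$ vanish there. By \eqref{eq:tail}, for small $\alpha$ we have $\norm{\hat x-x^*}\ge q^NR/6$ with probability at least $1/2$. \qed
\end{proof}

The next lemma gives the growth of the complexity near the threshold. Its objective couples coordinates at distance $m$, as well as neighbours. In one state of the chain, the noise cancels every term that would reveal a distant coordinate. The method then discovers only one coordinate per call, although the entries of the solution shrink only by the factor $\rho^2$ over $m$ coordinates.

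\begin{lemma}\label{lem:critical}
If $1/2\le\rho<1$, then $\epsilon\ge\frac{R^2}{144}\,4^{-N/\tau}\rho^{4N/m}$.
\end{lemma}
\begin{proof}
\emph{The objective.} Let $q=\rho^{2/m}$, $\norm{y^*}=R$ and $x^*=Vy^*$. Define
\[
f(x)=\frac\mu2\Big[\norm{x-x^*}^2+m^2\sum_{i=2}^n(y_i-qy_{i-1})^2-\sum_{i=m+1}^n(y_i-q^my_{i-m})^2\Big].
\]
We have $y_i-q^my_{i-m}=\sum_{l=0}^{m-1}q^l(y_{i-l}-qy_{i-l-1})$. By the Cauchy--Schwarz inequality, the second sum in $f$ is at most $m^2$ times the first. The first sum is at most $4\norm y^2$. Hence $\mu I\preceq\nabla^2f\preceq(1+4m^2)\mu I\preceq LI$. Both sums vanish at $x^*$ and at $0$, so $x^*$ is the minimizer and $\cE(0)=R^2$.

Expand the squares and use $y_i^*=\rho^2y_{i-m}^*$ for $i>m$. This gives
\[
f(x)=\frac\mu2(\norm x^2+R^2)-\mu\sum_{i\le m}y_i^*y_i+\mathcal T(y)+\mu\rho^2\sum_{i>m}y_i(y_{i-m}-y^*_{i-m}),
\]
where $\mathcal T$ is a quadratic form containing only monomials $y_iy_j$ with $|i-j|\le1$.

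\emph{The noise.} Fix a smooth function $\psi$ with $|\psi'|\le1$, such that $\psi(t)=t$ for $|t|\le1$ and $\psi(t)=0$ for $|t|\ge4$. With $s=s(x)$, put
\[
b_i=\alpha s\,\psi\Big(\frac{y_i}{\alpha s}\Big),\qquad
h(x)=\mathcal T(b)+\mu\rho^2\sum_{i>m}b_i(y_{i-m}-y_{i-m}^*).
\]
Use two states, with $F(x,\pm)=f(x)\pm h(x)$. To verify Assumption~\ref{a4}, we show that $\norm{\nabla h(x)}\le\delta\norm{x-x^*}$.

If $|y_i|>4\alpha s$ for every $i$, then $h$ vanishes near $x$ and there is nothing to prove. Otherwise $\norm{x-x^*}\ge y_n^*-4\alpha s$. We also have $s\le1+R+\norm{x-x^*}$. For small $\alpha$, these two bounds give $\norm{x-x^*}\ge y_n^*/2$, and hence $s=\cO(\norm{x-x^*})$.

Next, $b_i=\cO(\alpha s)$, $\nabla b_i=\psi'(y_i/(\alpha s))v_i+\cO(\alpha)$ and $y_i-y_i^*=\cO(s)$. Therefore
\[
\nabla h(x)=\mu\rho^2\sum_{i>m}\psi'\Big(\frac{y_i}{\alpha s}\Big)(y_{i-m}-y^*_{i-m})\,v_i+\cO(\alpha s).
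\]
The vectors $v_i$ are orthonormal, so $\norm{\nabla h(x)}\le(\mu\rho^2+\cO(\alpha))\norm{x-x^*}$. Since $\mu\rho^2<\delta$, the required bound holds for small $\alpha$.

\emph{Progress of the method.} In the state $-$ we have
\begin{align*}
F(x,-)={}&\frac\mu2(s^2-1+R^2)-\mu\sum_{i\le m}y_i^*y_i+\mathcal T(y)-\mathcal T(b)\\
&+\mu\rho^2\sum_{i>m}(y_i-b_i)(y_{i-m}-y^*_{i-m}).
\end{align*}
Let $k>m$, and suppose that $|y_i|<\alpha s$ for all $i\ge k$. Then $b_i=y_i$ for these $i$, so the last sum involves only indices below $k$. A monomial of $\mathcal T$ with an index above $k$ has both indices at least $k$, so it cancels in $\mathcal T(y)-\mathcal T(b)$. Thus \eqref{eq:chain} holds with $k_0=m$.

With probability at least $\frac12\,4^{-N/\tau}$, all calls see the state $-$. This event is independent of $V$ and of the seed. Lemma~\ref{lem:hide} and \eqref{eq:tail} now give
\[
\epsilon\ge\tfrac14\,4^{-N/\tau}\cdot\tfrac49\,q^{2(m+N)}R^2=\tfrac19R^2\,4^{-N/\tau}\rho^{4+4N/m}.
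\]
It remains to use $\rho^4\ge1/16$. \qed
\end{proof}

Combining the constructions gives the left-hand side of \eqref{eq:main}.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_0>0$ such that, for all $\kappa\ge16$, $\sigma,\delta\ge0$, integers $\tau\ge1$ and $0<\epsilon\le c_0R^2$,
\[
N^*(\epsilon)\gtrsim K\ln\frac{R^2}\epsilon+S(8\epsilon).
\]
\end{theorem}
\begin{proof}
It suffices to bound $N$ below by each term separately. Lemma~\ref{lem:free} gives $N\gtrsim\sqrt\kappa\ln(R^2/\epsilon)$. If $\rho<1/2$, this proves the first bound, because $K\le\frac43\sqrt\kappa$. If $1/2\le\rho<1$, then $\ln(1/\rho)\le2(1-\rho^2)$, and Lemma~\ref{lem:critical} gives
\[
\ln\frac{R^2}{144\epsilon}\le N\Big(\frac{\ln4}\tau+\frac{64(1-\rho^2)}{\sqrt\kappa}\Big).
\]
The first bound then follows from $K\le\sqrt\kappa+\min\{\tau,\sqrt\kappa/(1-\rho^2)\}$. If $\rho\ge1$, then $r_*=R$, and Lemma~\ref{lem:simple}(i) supplies the missing bound $N\gtrsim\tau\ln(R^2/\epsilon)$.

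For the second term we may assume that $8\epsilon<r_*^2$. Lemma~\ref{lem:simple}(i) gives
\[
N\ge\tau\Big(1+\log_4\frac{r_*^2}{8\epsilon}\Big).
\]
This covers the logarithmic part of $S(8\epsilon)$ if $\rho<\rho_0$, and the other part if $\sigma^2<4\mu^2\epsilon$. The remaining cases follow from Lemma~\ref{lem:nested} and Lemma~\ref{lem:simple}(ii), respectively. \qed
\end{proof}

Theorem~\ref{th:lower} concerns the mean squared error, with a fixed budget and unrestricted dimension. When $N\gg\tau$, Lemmas~\ref{lem:simple}(i) and~\ref{lem:critical} use a rare event, so they make no claim about constant-confidence guarantees or data-dependent stopping. Lemma~\ref{lem:critical} also uses the fact that Assumptions~\ref{a1}--\ref{a4} require neither convexity nor $L$-smoothness of the individual samples.

\section{Application to the consensus problem}
Suppose that $d$ agents hold the entries of $x^0$ and want to compute their average. At time $t$ they communicate over a graph with Laplacian $W(Z_t)$. Let $\overline W=\E_\pi W(Z)$ be the Laplacian of a connected weighted graph, with smallest positive eigenvalue $\mu$ and largest eigenvalue $L$. As in \cite{metelev,solodkin}, take $F(x,z)=\frac12x^\top W(z)x$. One gradient evaluation is then one communication round.

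The entries of each estimator sum to zero, so Algorithm~\ref{alg} stays in the affine space $\{x:\sum_ix_i=\sum_ix_i^0\}$. On this space, $f$ is $L$-smooth and $\mu$-strongly convex, and its minimizer $x^*$ is the consensus vector. Since $W(z)x^*=0$, Assumption~\ref{a4} holds with $\sigma=0$ and $\delta=\sup_z\norm{W(z)-\overline W}$.

Let the agents share the seed used in (III). By Corollary~\ref{cor:upper}, they reach accuracy $\epsilon$ in
\[
\cO\Big(\min\Big\{\frac{\sqrt\kappa}{1-\rho},\sqrt\kappa+\tau\Big\}\ln\frac{R^2}\epsilon\Big)
\quad\text{or}\quad
\cO\Big((\sqrt\kappa+\Lambda\tau\rho^2)\ln\frac{R^2}\epsilon\Big)
\]
rounds, for $\rho<1$ and $\rho\ge1$ respectively. In particular, suppose that the fluctuations of the Laplacian stay below a fixed fraction, less than one, of the spectral gap $\mu$. By \eqref{eq:robust}, the agents then achieve the accelerated rate of a static network, for every sequence of graphs. Our lower bounds concern the general problem \eqref{eq:problem}, and we do not claim that they hold for this special case.

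\end{document}
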